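\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbr}{\mathbb R}
\newcommand{\kp}{\kappa}
\newcommand{\St}{\textup{St}(p,n)}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\dd}{\textup{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title[Consensus and phase-locking on Stiefel manifolds]{A short proof of local consensus and strong-coupling phase-locking for the first-order Kuramoto model on Stiefel manifolds}
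\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short, self-contained proofs of the two theorems of Ha, Kang and Kim on the first-order Kuramoto model on a Stiefel manifold. Both concern initial data of diameter less than $\sqrt2$. A homogeneous ensemble on an undirected connected graph reaches consensus exponentially fast. A heterogeneous ensemble becomes phase-locked if the weights are positive and within a factor of two of each other, and the coupling exceeds an explicit threshold. These conditions are weaker than the original ones, and than those in the later phase-locking theorem of Kim and Shim. The earlier proofs compare the correlation matrices of two solutions. We follow one solution, subtract the best-fitting rigid rotation from its velocity, and apply a single energy identity in which the natural frequencies do not appear.
\end{abstract}


\maketitle

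\section{Introduction}\label{sec:1}

Kuramoto's model of synchronization \cite{Ku} has been carried from the circle to many other state spaces, among them spheres and unitary groups \cite{H-K-R,H-R,Lo} and general Lie groups \cite{Ry}. Spheres and orthogonal groups are both instances of the Stiefel manifold
\[
\St:=\{S\in\bbr^{n\times p}: S^\top S=I_p\},\qquad 1\le p\le n.
\]
Markdahl, Thunberg and Gon\c{c}alves \cite{M-T-G} introduced a consensus flow on this manifold, and Ha, Kang and Kim \cite{H-K-K} studied it with distinct natural frequencies:
\begin{equation}\label{model}
\begin{cases}
\displaystyle \dot S_i=S_i\Xi_i+\frac{\kp}{N}\sum_{k=1}^N a_{ik}\Big[S_k-\frac12\big(S_iS_i^\top S_k+S_iS_k^\top S_i\big)\Big],\quad t>0,\\
S_i(0)=S_i^{\textup{in}}\in\St,\quad i=1,\dots,N.
\end{cases}
\end{equation}
Here $N\ge2$, $\kp>0$, $a_{ik}=a_{ki}\ge0$, and each $\Xi_i$ is a constant skew-symmetric $p\times p$ matrix. With $\|\cdot\|$ the Frobenius norm, we set
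\begin{gather*}
\cD(t):=\max_{i,j}\|S_i(t)-S_j(t)\|,\qquad \cD_0:=\cD(0),\qquad \cD(\Xi):=\max_{i,j}\|\Xi_i-\Xi_j\|,\\
a_m:=\min_{i,k}a_{ik},\qquad a_M:=\max_{i,k}a_{ik}.
\end{gather*}

\begin{definition}[\cite{H-K-K}]
A solution $\cS=(S_1,\dots,S_N)$ of \eqref{model} reaches complete consensus if $\cD(t)\to0$ as $t\to\infty$. It tends to a phase-locked state if every correlation matrix $S_i^\top S_j$ has a limit as $t\to\infty$.
\end{definition}

The aim of this paper is to give simple proofs of the main results on \eqref{model} in \cite{H-K-K}, namely Theorems 1.1 and 1.2 there. The first treats a homogeneous ensemble. We state it with an explicit rate, in terms of the spectral gap $\lambda$ of the network defined in \eqref{gap}.

\begin{theorem}\label{T1}
Suppose that the graph with weights $(a_{ik})$ is connected and that
\[
\Xi_1=\dots=\Xi_N,\qquad \cD_0<\sqrt2 .
\]
Then $\cD$ is nonincreasing, and the solution of \eqref{model} reaches complete consensus exponentially fast:
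\[
\cD(t)^2\le N\cD_0^2\,e^{-\kp\lambda(2-\cD_0^2)t},\qquad t\ge0 .
\]
\end{theorem}

The proof is in Section \ref{sec:3.1}. The second result treats a heterogeneous ensemble.

\begin{theorem}\label{T2}
Suppose that
\begin{equation}\label{frame}
0<a_M\le2a_m,\qquad \cD_0<\sqrt2,\qquad
\frac{\cD(\Xi)}{\kp a_m}<\min\Big\{\frac12,\ 1-\frac{N-1}{2N}\cD_0^2\Big\}.
\end{equation}
Then the solution of \eqref{model} tends to a phase-locked state. More precisely, there are matrices $\Gamma_{ij}$ and a constant $C$, depending on the solution, such that
\[
\|S_i(t)^\top S_j(t)-\Gamma_{ij}\|\le Ce^{-\kp a_mt/12},\qquad t\ge0 .
\]
\end{theorem}

The proof is in Section \ref{sec:3.2}. We check in Section \ref{sec:2.3} that \eqref{frame} follows from the hypotheses of \cite[Theorem 1.2]{H-K-K}, and also from those of the later theorem of Kim and Shim \cite[Theorem 1.1]{K-S}.

Both earlier proofs of phase-locking use orbital stability, as Ha and Ryoo \cite{H-R} did on the unitary group. They take two solutions, estimate the evolution of $S_i^\top S_j-\tilde S_i^\top\tilde S_j$ term by term, and then compare a solution with its time translates. In \cite{K-S} the skew-symmetric parts of these differences require a second, coupled inequality. We use neither a second solution nor the system satisfied by the correlation matrices. Instead, we subtract from the velocity of the ensemble the closest rigid rotation. The remainder satisfies a two-term energy identity (Lemma \ref{L-energy}), and an elementary matrix inequality (Lemma \ref{L-mean}) shows that the dissipative term dominates. The derivative of $S_i^\top S_j$ is then integrable.

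Several ingredients are borrowed. Diameter estimates are used in \cite{H-K-K,H-R}, and the modulus of the centroid is the usual order parameter, see \cite{H-K-R}. Differentiating the equation to control the frequencies is classical on the circle \cite{C-S}. Measuring tangent vectors transversally to a symmetry is the idea of horizontal contraction \cite{F-S}. The identities behind Lemma \ref{L-form} appear in \cite[(P3) and Lemma 3]{C-G-H-S}, and the first of them also in \cite[Appendix B]{H-K-K}. Our contribution is the combination of Lemmas \ref{L-energy} and \ref{L-mean}, which replaces the orbital stability analysis.

Section \ref{sec:2} rewrites the model and compares the frameworks. Section \ref{sec:3} proves the two theorems, and Section \ref{sec:4} is a summary.

\medskip
\noindent{\bf Notation:} We write $\langle X,Y\rangle=\tr(X^\top Y)$, $\sym M=\frac12(M+M^\top)$, $\skw M=\frac12(M-M^\top)$ and $d_{ij}=\|S_i-S_j\|$. The space of skew-symmetric $n\times n$ matrices is $\so(n)$. All sums run from $1$ to $N$.

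\section{Preliminaries}\label{sec:2}

This section collects the elementary facts that we need and places the theorems among earlier results.

\subsection{The Stiefel manifold and ensemble averages}\label{sec:2.1}
A matrix $X$ is tangent to $\St$ at $S$ exactly when $\sym(S^\top X)=O$. For $S\in\St$ we have $\|SM\|=\|M\|$ and $\|S^\top X\|\le\|X\|$. For every $Z\in\bbr^{n\times p}$, the matrix $Z^\top Z$ is symmetric and positive semidefinite, so
\begin{equation}\label{trace}
\langle Z,Z\Xi\rangle=0\quad\text{if }\Xi\in\so(p),\qquad
\langle Z,ZQ\rangle\le\|Z\|^2\tr Q\quad\text{if }Q=Q^\top\succeq O .
\end{equation}

The centroid and the variance of an $N$-tuple $\cZ=(Z_1,\dots,Z_N)$ of matrices are $Z_c:=\frac1N\sum_iZ_i$ and
\[
\cV(\cZ):=\frac1N\sum_i\|Z_i-Z_c\|^2=\frac1N\sum_i\|Z_i\|^2-\|Z_c\|^2=\frac1{2N^2}\sum_{i,k}\|Z_i-Z_k\|^2 .
\]
In particular,
\begin{equation}\label{VD}
2\cV(\cS)\le\cD^2\le2N\cV(\cS).
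\end{equation}
Let $\lambda$ be the largest constant such that
\begin{equation}\label{gap}
\frac1{2N^2}\sum_{i,k}a_{ik}\|Z_i-Z_k\|^2\ge\lambda\cV(\cZ)\qquad\text{for all }\cZ .
\end{equation}
Clearly $\lambda\ge a_m$. On a connected graph the left side vanishes only when all the $Z_i$ agree, so $\lambda>0$.

\subsection{The first-order model}\label{sec:2.2}
Multiplying the right side of \eqref{model} by $S_i^\top$ gives the skew-symmetric matrix $\Xi_i+\frac\kp N\sum_ka_{ik}\skw(S_i^\top S_k)$. Hence \eqref{model} defines a smooth tangent vector field on the compact manifold $\St^N$, and its solutions are smooth, global, and stay in $\St^N$.

\begin{lemma}\label{L-form}
Along a solution of \eqref{model}, define
\[
Q_i:=\frac\kp{2N}\sum_ka_{ik}(S_i-S_k)^\top(S_i-S_k),\qquad
(\cL\cZ)_i:=Z_i(\Xi_i+Q_i)+\frac\kp N\sum_ka_{ik}(Z_k-Z_i).
\]
Then $\dot\cS=\cL\cS$. Moreover, $Q_i\succeq O$ and
\begin{equation}\label{Q}
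\tr Q_i=\frac\kp{2N}\sum_ka_{ik}d_{ik}^2,\qquad
2\langle S_j,S_iQ_i\rangle\ge(2-d_{ij}^2)\tr Q_i .
\end{equation}
\end{lemma}

\begin{proof}
Substituting $S_i^\top S_k+S_k^\top S_i=2I_p-(S_i-S_k)^\top(S_i-S_k)$ into \eqref{model} gives $\dot\cS=\cL\cS$. The sign and the trace of $Q_i$ are read off from its definition. Since $Q_i$ is symmetric, the same substitution gives
\[
2\langle S_j,S_iQ_i\rangle=2\tr Q_i-\langle S_i-S_j,(S_i-S_j)Q_i\rangle,
\]
and we apply \eqref{trace}.
\end{proof}

\subsection{Previous results}\label{sec:2.3}
For identical frequencies on a connected graph, almost all initial data lead to consensus when $p\le\frac23n-1$ \cite{M-T-G}, and more generally when $p\le n-2$ \cite{M-B}. Theorem \ref{T1} with $\Xi_i=O$ is \cite[Theorem 1.1]{H-K-K}, which allows all $(p,n)$ but restricts the data. The rate derived there is proportional to $a_m$. The rate above remains positive when edges are missing.

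For distinct frequencies, \cite[Theorem 1.2]{H-K-K} asserts phase-locking under hypotheses that include
\begin{gather*}
\Lambda:=a_m-\frac{N-1}N\Big(a_M+\max_{i,j,k}|a_{ik}-a_{jk}|\Big)>0,\\
\kp>\kp_*:=\frac{16p^2a_M^3\|\Xi\|_\infty}{a_m(8pa_M^2\Lambda-\Lambda^3)},\qquad \cD_0<\beta .
\end{gather*}
Here $\|\Xi\|_\infty=\max_i\|\Xi_i\|$, and $\beta$ is a positive root of a cubic $r^3-2r+c$ with $c\ge0$, so that $\cD_0<\sqrt2$. The first condition gives $a_M<\frac N{N-1}a_m\le2a_m$. Since $0<\Lambda\le a_M/N$, the second gives
\[
\kp a_m>\frac{2pa_M\|\Xi\|_\infty}{\Lambda}\ge2N\|\Xi\|_\infty\ge N\cD(\Xi).
\]
The minimum in \eqref{frame} is at least $1/N$, so \eqref{frame} holds. Thus Theorem \ref{T2} contains \cite[Theorem 1.2]{H-K-K}.

Kim and Shim \cite[Theorem 1.1]{K-S} obtained conditions independent of $N$ for separable weights $a_{ik}=\xi_i\xi_k$ with $\xi_i>0$. Their assumptions $(\mathcal F2)$, $(\mathcal F3)$ and $(\mathcal F4)$ imply, respectively,
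\[
\max_i\xi_i<\frac43\min_i\xi_i,\qquad \frac{\cD(\Xi)}{\kp a_m}<\frac1{40p},\qquad \cD_0<\frac1{10\sqrt p}.
\]
Then $a_M<\frac{16}9a_m$, and \eqref{frame} holds again.

\begin{remark}
Theorems 1.3 and 1.4 in the January 2021 version of \cite{H-K-K} concern a different, second-order model. They assert complete and practical consensus with no restriction on the initial positions, and in that form these assertions are false. Take $N=2$, $a_{ik}=1$, $\Xi_i=O$ and $S_2=-S_1$, with zero initial velocities. Their hypotheses hold, but the coupling force vanishes, so the pair stays at rest at distance $2\sqrt p$ for every mass and coupling strength. We do not treat that model here.
\end{remark}

\section{First-order consensus model}\label{sec:3}

In this section we prove Theorems \ref{T1} and \ref{T2}. Both proofs start from the same diameter estimate, in which $\dd^+/\dd t$ denotes the right derivative.

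\begin{lemma}\label{L-diam}
Let $\cS$ solve \eqref{model}. Whenever $\cD\le\sqrt2$,
\[
\frac{\dd^+}{\dd t}\cD^2\le2\cD\big(\cD(\Xi)-\kp a_m\,g(\cD)\big),\qquad
g(r):=r\Big(1-\frac{N-1}{2N}r^2\Big).
\]
\end{lemma}

\begin{proof}
Since $\cD^2$ is the maximum of finitely many smooth functions, it suffices to bound the derivative of $d_{ij}^2$ for each pair with $d_{ij}=\cD$. We use $\dot\cS=\cL\cS$. Writing
\[
S_i\Xi_i-S_j\Xi_j=(S_i-S_j)\Xi_i+S_j(\Xi_i-\Xi_j)
\]
and using \eqref{trace}, we see that the frequencies contribute at most $2\cD\,\cD(\Xi)$. For the other terms, polarization and \eqref{Q} give
\[
2\langle S_i-S_j,S_k-S_i\rangle=d_{jk}^2-\cD^2-d_{ik}^2,\qquad
2\langle S_i-S_j,S_iQ_i\rangle\le\cD^2\tr Q_i,
\]
and likewise with $i$ and $j$ exchanged. Therefore
\begin{align*}
\frac{\dd}{\dd t}d_{ij}^2\le2\cD\,\cD(\Xi)
&-\frac\kp N\sum_ka_{ik}\Big[\cD^2-d_{jk}^2+\Big(1-\frac{\cD^2}2\Big)d_{ik}^2\Big]\\
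&-\frac\kp N\sum_ka_{jk}\Big[\cD^2-d_{ik}^2+\Big(1-\frac{\cD^2}2\Big)d_{jk}^2\Big].
\end{align*}
Every bracket is nonnegative, so all weights may be replaced by $a_m$. As $d_{ii}=d_{jj}=0$, the brackets add up to
\[
2N\cD^2-\frac{\cD^2}2\sum_k(d_{ik}^2+d_{jk}^2)\ge2N\cD^2-(N-1)\cD^4=2N\cD\,g(\cD).\qedhere
\]
\end{proof}

\subsection{A homogeneous ensemble}\label{sec:3.1}
When $\Xi_i\equiv\Xi$, the diameter estimate confines the solution, and the decay comes from the centroid.

\begin{proof}[Proof of Theorem \ref{T1}]
By Lemma \ref{L-diam}, $\cD$ is nonincreasing as long as $\cD<\sqrt2$, and hence for all time. The symmetry of the weights gives $\dot S_c=S_c\Xi+\frac1N\sum_iS_iQ_i$. Since $\cV(\cS)=p-\|S_c\|^2$, it follows from \eqref{trace}, \eqref{Q} and \eqref{gap} that
\[
\frac{\dd}{\dd t}\cV(\cS)=-\frac2{N^2}\sum_{i,j}\langle S_j,S_iQ_i\rangle
\le-\frac{2-\cD_0^2}{N}\sum_i\tr Q_i\le-\kp\lambda(2-\cD_0^2)\cV(\cS).
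\]
Gr\"onwall's inequality and \eqref{VD} finish the proof.
\end{proof}

\subsection{A heterogeneous ensemble}\label{sec:3.2}
A locked ensemble may keep rotating, so its velocity need not tend to zero. We therefore argue in three steps.

\medskip
\noindent$\bullet$ Step A: we remove the rigid rotation from the velocity and compute the dissipation of the remainder (Lemma \ref{L-energy}).

\smallskip
\noindent$\bullet$ Step B: we show that the variance of the remainder controls its full norm (Lemma \ref{L-mean}).

\smallskip
\noindent$\bullet$ Step C: we show that eventually $\cD\le\frac23$, after which the remainder decays exponentially.

\begin{lemma}\label{L-energy}
Let $\cS$ solve \eqref{model}. There is a smooth curve $\Omega(t)\in\so(n)$ such that the matrices $X_i:=\dot S_i-\Omega S_i$ satisfy
\begin{equation}\label{horiz}
\sym(S_i^\top X_i)=O\quad\text{for all }i,\qquad \skw\Big(\sum_iX_iS_i^\top\Big)=O .
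\end{equation}
Their energy $\cE:=\frac1N\sum_i\|X_i\|^2$ obeys
\begin{equation}\label{energy}
\dot\cE=-\frac\kp{N^2}\sum_{i,k}a_{ik}\|X_i-X_k\|^2+\frac2N\sum_i\langle X_i,X_iQ_i\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Write $\Omega\cS=(\Omega S_1,\dots,\Omega S_N)$, and note that $\cL(\Omega\cS)=\Omega\cL\cS$. For constant $\Omega$, the tuple $\Omega\cS$ thus solves the linear equation $\dot\cZ=\cL\cZ$, so it vanishes either always or never. Hence the kernel $K$ of the map $\so(n)\ni\Omega\mapsto\Omega\cS(t)$ does not depend on $t$. Let $\Omega(t)$ be the minimizer of $\sum_i\|\dot S_i-\Omega S_i\|^2$ over $\so(n)$ that lies in $K^\perp$. On $K^\perp$ the normal equations are nonsingular and have smooth coefficients, so $\Omega(t)$ is smooth.

Minimality means that
\[
0=\sum_i\langle X_i,WS_i\rangle=\Big\langle\sum_iX_iS_i^\top,W\Big\rangle\qquad\text{for all }W\in\so(n),
\]
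which is the second relation in \eqref{horiz}. The first holds because $S_i^\top\dot S_i$ and $S_i^\top\Omega S_i$ are skew-symmetric.

Differentiating $\dot\cS=\cL\cS$, we find for $\cX=(X_1,\dots,X_N)$ that
\[
\dot X_i=(\cL\cX)_i+S_i\dot Q_i-\dot\Omega S_i .
\]
Take the inner product with $\frac2NX_i$ and sum over $i$. The term $S_i\dot Q_i$ drops out because $\dot Q_i$ is symmetric and $S_i^\top X_i$ is skew-symmetric. The term $\dot\Omega S_i$ drops out by minimality, and the term $X_i\Xi_i$ in $(\cL\cX)_i$ by \eqref{trace}. Since $a_{ik}=a_{ki}$, what remains is \eqref{energy}.
\end{proof}

The right side of \eqref{energy} is a negative multiple of the Hessian form of the consensus potential studied in \cite{M-T-G,M-B}. Its first term does not see the centroid $X_c$, but the two constraints \eqref{horiz} force $X_c$ to be small.

\begin{lemma}\label{L-mean}
If $S_i\in\St$ and $X_i\in\bbr^{n\times p}$ satisfy \eqref{horiz}, then
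\[
\big(1-\cV(\cS)\big)\|X_c\|^2\le3\,\cV(\cS)\,\cV(\cX).
\]
\end{lemma}

\begin{proof}
Put $\hat S_i=S_i-S_c$, $\hat X_i=X_i-X_c$, $A=X_cS_c^\top$ and $B=S_c^\top X_c$. Then
\[
\frac1N\sum_iX_iS_i^\top=A+\frac1N\sum_i\hat X_i\hat S_i^\top,\qquad
\frac1N\sum_iS_i^\top X_i=B+\frac1N\sum_i\hat S_i^\top\hat X_i .
\]
By \eqref{horiz}, the first matrix is symmetric and the second is skew-symmetric. So the Cauchy--Schwarz inequality bounds both $\|\skw A\|^2$ and $\|\sym B\|^2$ by $\cV(\cS)\cV(\cX)$. Every square matrix satisfies $\tr(M^2)=\|\sym M\|^2-\|\skw M\|^2$, and $\tr(A^2)=\tr(B^2)$. Hence
\[
\|A\|^2=2\|\skw A\|^2+\tr(B^2)\le2\|\skw A\|^2+\|\sym B\|^2\le3\,\cV(\cS)\,\cV(\cX).
\]
Finally, $S_c^\top S_c=I_p-\frac1N\sum_i\hat S_i^\top\hat S_i\succeq(1-\cV(\cS))I_p$, so that
\[
\|A\|^2=\tr(X_cS_c^\top S_cX_c^\top)\ge\big(1-\cV(\cS)\big)\|X_c\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
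Since $\cE=\|X_c\|^2+\cV(\cX)$, Lemma \ref{L-mean} and \eqref{VD} give
\[
\cV(\cX)\ge\frac{1-\cV(\cS)}{1+2\cV(\cS)}\,\cE\ge\frac{2-\cD^2}{2(1+\cD^2)}\,\cE .
\]
In \eqref{energy}, the first term is at most $-2\kp\lambda\cV(\cX)$ by \eqref{gap}. The second is at most $\kp a_M\cD^2\cE$ by \eqref{trace} and \eqref{Q}. Thus every solution of \eqref{model} satisfies
\begin{equation}\label{decay}
\dot\cE\le-\kp\Big(\lambda\,\frac{2-\cD^2}{1+\cD^2}-a_M\cD^2\Big)\cE .
\end{equation}
Moreover, the skew-symmetric matrix $\Omega$ cancels in the derivative of a correlation matrix:
\begin{equation}\label{gram}
\Big\|\frac{\dd}{\dd t}(S_i^\top S_j)\Big\|=\|X_i^\top S_j+S_i^\top X_j\|\le2\sqrt{N\cE}.
\end{equation}

Now assume \eqref{frame}. For $\frac23\le r\le1$ we have $g(r)\ge r-\frac12r^3\ge\frac12$, because the middle expression is concave with endpoint values $\frac{14}{27}$ and $\frac12$. For $1\le r\le\cD_0$ we have $g(r)\ge1-\frac{N-1}{2N}\cD_0^2$. By \eqref{frame} and Lemma \ref{L-diam}, the right derivative of $\cD^2$ is therefore bounded above by a negative constant whenever $\frac23\le\cD\le\max\{1,\cD_0\}$. So $\cD$ cannot cross any level of this interval upwards, and there is a finite time $T$ such that $\cD(t)\le\frac23$ for all $t\ge T$.

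For $t\ge T$, we insert $\lambda\ge a_m$ and $a_M\le2a_m$ into \eqref{decay} and obtain
\[
\dot\cE\le-\kp a_m\Big(\frac{14}{13}-\frac89\Big)\cE\le-\frac{\kp a_m}6\,\cE .
\]
By \eqref{gram}, the derivative of $S_i^\top S_j$ is $\mathcal O(e^{-\kp a_mt/12})$. Integrating over $[t,\infty)$ gives the limit $\Gamma_{ij}$ and the stated rate.
\end{proof}

Inequalities \eqref{decay} and \eqref{gram} hold on every network. If no explicit threshold is required, they extend phase-locking to all connected graphs.

\begin{corollary}\label{C1}
Fix a connected graph $(a_{ik})$, frequencies $\Xi_i\in\so(p)$ and $0<R<\sqrt2$. For all sufficiently large $\kp$, every solution of \eqref{model} with $\cD_0\le R$ tends to a phase-locked state exponentially fast.
\end{corollary}

\begin{proof}
Choose $\delta\in(0,R)$ with $\lambda(2-\delta^2)/(1+\delta^2)>a_M\delta^2$. In the time variable $\tau=\kp t$, the system has coupling strength $1$ and frequencies $\Xi_i/\kp$. By Theorem \ref{T1}, the flow with zero frequencies does not increase the diameter on $\{\cD\le R\}$, and it maps this set into $\{\cD\le\delta/4\}$ at some time $\tau_0>0$. For large $\kp$, Gr\"onwall's inequality shows that the diameters along the two flows differ by at most $\delta/4$ on $[0,\tau_0]$, uniformly in the common initial point of the compact manifold $\St^N$. By induction, $\cD\le\delta/2$ at $\tau=\tau_0,2\tau_0,\dots$, and $\cD\le\delta$ for all $\tau\ge\tau_0$. Now apply \eqref{decay} and \eqref{gram}.
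\end{proof}

\section{Conclusion}\label{sec:4}

We have reproved the first-order theorems of \cite{H-K-K} for initial diameter less than $\sqrt2$. For identical frequencies on a connected graph, the motion of the centroid gives exponential consensus. For distinct frequencies satisfying \eqref{frame}, the velocity modulo rigid rotations decays exponentially, and phase-locking follows by integration. The size of the frequencies enters only through the diameter estimate, and the conditions do not involve $p$ or $n$. We have not optimized the constants, and the coupling threshold for general graphs in Corollary \ref{C1} is not explicit.

\end{document}
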